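\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\convd}{\stackrel{\mathfrak D}{\to}}
\newcommand{\convp}{\stackrel{P}{\to}}
\newcommand{\eps}{\varepsilon}

\title{Maxima of gamma arrays and Dirichlet vectors\\ by one rescaling of the density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M_n$ be the largest of $n$ independent gamma variables with shape $\alpha_n$. Bose, Dasgupta and Maulik showed that $M_n$ has a Gumbel limit when $n\alpha_n\to\infty$, treating five ranges of $\alpha_n$ by three methods. We prove this by one change of variable and dominated convergence. A single equation gives norming constants for every sequence with $n\alpha_n\to\infty$, and their five explicit normings follow by substitution.

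We also derive their non-Gumbel limits when $n\alpha_n$ has a finite limit, and their limits for the largest coordinate of a Dirichlet$(\alpha_n,\dots,\alpha_n;\beta_n)$ vector. The latter need no condition on $\beta_n$ if $n\alpha_n\to\infty$, and a limiting condition on $\beta_n$ otherwise.
\end{abstract}

\section{Introduction}\label{sec:intro}

The possible limit laws for linearly normalised maxima of an i.i.d.\ sequence go back to \citet{FT} and \citet{Gn}. For gamma variables of fixed shape the limit is the Gumbel law
\[
G(x)=\exp(-e^{-x});
\]
see \citet{Re}. In a triangular array the distribution changes with the sample size, and one needs tail estimates that are uniform in its parameters.

\citet{ACH} obtained such estimates from large deviation expansions, for arrays whose entries are sums of many i.i.d.\ terms.

\citet{BDM} studied the following setting, which is also ours. For each $n$, let $Y_{1n},\dots,Y_{nn}$ be i.i.d.\ Gamma$(\alpha_n,1)$ variables, with density
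\[
f_n(y)=\frac{y^{\alpha_n-1}e^{-y}}{\Gamma(\alpha_n)},\qquad y>0,
\]
and let $(X_{1n},\dots,X_{nn})$ be Dirichlet$(\alpha_n,\dots,\alpha_n;\beta_n)$, where $\alpha_n,\beta_n>0$. The objects of interest are
\[
M_n=\max_{1\le i\le n}Y_{in},\qquad \widetilde M_n=\max_{1\le i\le n}X_{in}.
\]
Their main result is the Gumbel limit for $M_n$ when $n\alpha_n\to\infty$. It is stated as five theorems, according to the size of $\alpha_n$. The first is obtained by adapting the argument of \citet{ACH}, with the details omitted. The second uses upper and lower tail bounds from repeated integration by parts. The other three use a single integration by parts.

Several later papers treat related cases. For a fixed shape, \citet{GLU} improve the norming constants and use a scale close to the one below. \citet{Sch} reproves the Gumbel limit for the uniform Dirichlet distribution by computing moments. \citet{Pa} considers arrays of chi variables with small unequal parameters. \citet{Lo} estimates extreme gamma quantiles for growing integer shape by means of the uniform expansion of \citet{Te}.

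We give one argument for the whole Gumbel range. Rescale the density around a point $d>\alpha_n$ by the factor $d/(d-\alpha_n)$. The result is a constant times $e^{-u}h(u)$, where $h$ is bounded on the relevant half-line and tends to $1$ as $(d-\alpha_n)^2/d\to\infty$. This holds whether the shape is large or small, and dominated convergence then gives the limit. Passing through the rescaled density is a classical device in the tradition of \citet{vM}, and the tail estimate it yields is in substance the leading term of the expansion of the incomplete gamma function due to \citet{Tr}. We prove that estimate directly and use none of the results just cited. Our contribution is the observation that this one step replaces all three methods of \citet{BDM}.

Section~\ref{sec:gamma} deals with $M_n$. Theorem~\ref{thm:main} gives the Gumbel limit under the sole condition $n\alpha_n\to\infty$, and Theorem~\ref{thm:explicit} recovers the five explicit normings. Theorems~\ref{thm:finite} and~\ref{thm:zero} cover the cases where $n\alpha_n$ has a positive finite limit or tends to $0$. These two were already elementary, and our proofs stay close to the original ones.

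Section~\ref{sec:dir} deals with $\widetilde M_n$. As in \citet{BDM}, we use the gamma representation, Slutsky's theorem and quotients of moments. One fourth moment bound replaces their case-by-case verification in the Gumbel range, and one moment computation handles the case $n\alpha_n\to0$ when $n\alpha_n/\beta_n$ has a limit. We also point out some misprints in their Dirichlet statements, and one hypothesis that must be added.

\section{Row maxima of a gamma array}\label{sec:gamma}

We write $\convd$ for convergence in distribution. Within proofs we put $a=\alpha_n$ and $L=\log n$, and often drop the subscript $n$. Since $P[M_n\le y]=(1-P[Y_{1n}>y])^n$,
\begin{equation}\label{eq:basic}
nP[Y_{1n}>y_n]\to\tau<\infty\quad\text{implies}\quad P[M_n\le y_n]\to e^{-\tau}.
\end{equation}

To any sequence $d_n>\alpha_n$ we attach the quantities
\begin{equation}\label{eq:defs}
s_n=d_n-\alpha_n,\qquad c_n=\frac{d_n}{s_n},\qquad t_n=\frac{s_n^2}{d_n},\qquad
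K_n=nc_nf_n(d_n)=\frac{n\,d_n^{\alpha_n}e^{-d_n}}{s_n\Gamma(\alpha_n)}.
\end{equation}
All the Gumbel limits come from the next lemma.

\begin{lemma}\label{lem:key}
Suppose that $t_n\to\infty$ and that $\log K_n$ is bounded. Then, for every bounded sequence $x_n$,
\begin{equation}\label{eq:tail}
nP[Y_{1n}>d_n+c_nx_n]=K_ne^{-x_n}+o(1).
\end{equation}
Consequently
\begin{equation}\label{eq:gumbel}
\frac{M_n-d_n}{c_n}-\log K_n\convd G.
\end{equation}
\end{lemma}

\begin{proof}
We have $1/s+a/s^2=1/t\to0$, and in particular $s\to\infty$. Since $d+cu=d(1+u/s)$ and $c=1+a/s$, for $u>-s$ we have the identity
\[
nc\,f_n(d+cu)=Ke^{-u}h_n(u),\qquad
h_n(u)=\frac1{1+u/s}\exp\Big\{-a\Big[\frac us-\log\Big(1+\frac us\Big)\Big]\Big\}.
\]
For fixed $u$, $\log h_n(u)=O(1/s+a/s^2)\to0$. The square bracket is nonnegative, so $0\le h_n(u)\le2$ for $u\ge-s/2$. If $|x_n|\le A$, dominated convergence gives $\int_{-A}^\infty e^{-u}|h_n(u)-1|\,du\to0$. Integrating the identity over $(x_n,\infty)$ therefore proves \eqref{eq:tail}. For \eqref{eq:gumbel}, take $x_n=x+\log K_n$ and use \eqref{eq:basic}.
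\end{proof}

When $n\alpha_n\to\infty$, the condition on $t_n$ follows from the condition on $K_n$. This gives the main theorem.

\begin{theorem}\label{thm:main}
Assume that $n\alpha_n\to\infty$. Let $d_n$ be the unique root in $(\alpha_n,\infty)$ of
\begin{equation}\label{eq:root}
n\,d^{\alpha_n}e^{-d}=(d-\alpha_n)\Gamma(\alpha_n).
\end{equation}
Then
\[
\Big(1-\frac{\alpha_n}{d_n}\Big)(M_n-d_n)\convd G.
\]
More generally, if $d_n>\alpha_n$ is any sequence for which $\log K_n$ is bounded, then $t_n\to\infty$ and \eqref{eq:gumbel} holds.
\end{theorem}

\begin{proof}
The function $d^ae^{-d}/(d-a)$ decreases strictly from $\infty$ to $0$ on $(a,\infty)$. So \eqref{eq:root}, which says that $K=1$, has exactly one root there. By Lemma~\ref{lem:key}, it remains to show that $t\to\infty$ whenever $K$ is bounded above.

We use three inequalities. First, there is an absolute constant $C$ with
\[
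\Gamma(1+a)\le Ca^ae^{-a}\sqrt{1+a}\qquad(a>0),
\]
because the ratio of the two sides is continuous and has finite limits at $0$ and, by Stirling's formula, at $\infty$. Second, $a\log(d/a)\ge a(1-a/d)=s-t$. Third, $s^2=ta+ts\le ta+(t^2+s^2)/2$, so that $s^2\le2ta+t^2\le(1+t)^2(1+a)$. Together they give
\[
K=\frac{na\,d^ae^{-d}}{s\,\Gamma(1+a)}
\ge\frac{na\,(d/a)^ae^{-s}}{Cs\sqrt{1+a}}
\ge\frac{na}{1+a}\cdot\frac{e^{-t}}{C(1+t)}.
\]
Now $(1+a)/(na)=1/(na)+1/n\to0$. Hence $K$ can stay bounded only if $t\to\infty$.
\end{proof}

Parts (i)--(v) of the next theorem are Theorems 2.1--2.5 of \citet{BDM}, with the same constants. Each is proved by substituting the stated centering into \eqref{eq:defs} and applying Lemma~\ref{lem:key}. The assertions about roots hold for all large $n$.

\begin{theorem}\label{thm:explicit}
\begin{enumerate}
\item[(i)] If $\alpha_n/\log n\to\infty$, then
\[
\sqrt{\frac{2\log n}{\alpha_n}}\,\big(M_n-\alpha_n-b_n\sqrt{\alpha_n}\big)\convd G,
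\]
where $b_n\sim\sqrt{2\log n}$ is the unique positive root of
\begin{equation}\label{eq:b}
\log z+\tfrac12\log(2\pi)+z\sqrt{\alpha_n}-\alpha_n\log\Big(1+\frac z{\sqrt{\alpha_n}}\Big)=\log n.
\end{equation}

\item[(ii)] If $\alpha_n/\log n$ is bounded away from $0$ and $\infty$, then
\[
\Big(1-\frac{\alpha_n}{\zeta_n}\Big)(M_n-\zeta_n)+\log\Big(1-\frac{\alpha_n}{\zeta_n}\Big)\convd G,
\]
where $\zeta_n/\alpha_n$ is the unique root in $(1,\infty)$ of
\begin{equation}\label{eq:zeta}
z-\Big(1-\frac1{\alpha_n}\Big)\log z=1+\eta_n,\qquad
\eta_n=\frac{\log n-\frac12\log(2\pi\alpha_n)}{\alpha_n}.
\end{equation}

\item[(iii)] If $\alpha_n\to\infty$ and $\alpha_n=o(\log n)$, then
\[
M_n-\log n-(\alpha_n-1)\log\log n-\xi_n+\log\Gamma(\alpha_n)\convd G,
\]
where $\xi_n/\log n$ is the unique positive root of
\begin{equation}\label{eq:xi}
z=\frac{\alpha_n-1}{\log n}\log(1+\eps_n+z),\qquad
\eps_n=\frac{\alpha_n+(\alpha_n-1)\log\log n-(\alpha_n-\frac12)\log\alpha_n}{\log n}.
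\end{equation}

\item[(iv)] If $\alpha_n$ is bounded and $\log\alpha_n=o(\log n)$, then
\[
M_n-\log n-(\alpha_n-1)\log\log n+\log\Gamma(\alpha_n)\convd G.
\]

\item[(v)] If $\alpha_n\to0$ and $n\alpha_n\to\infty$, then
\[
M_n-\log(n\alpha_n)-(\alpha_n-1)\log\log(n\alpha_n)\convd G.
\]
This includes the case where $\alpha_n$ is bounded, $n\alpha_n\to\infty$ and $\log\alpha_n/\log n$ is bounded away from $0$, since then $\alpha_n\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (i)--(iii) we have $a\to\infty$, and we use Stirling's formula in the form
\[
\log\Gamma(a)=(a-\tfrac12)\log a-a+\tfrac12\log(2\pi)+o(1).
\]

(i) The left side $\phi(z)$ of \eqref{eq:b} increases strictly from $-\infty$ to $\infty$ on $(0,\infty)$. For fixed $r>0$ and $z=r\sqrt{2L}$ we have $z/\sqrt a\to0$, so $\phi(z)\sim z^2/2=r^2L$. Thus the root is unique and $b\sim\sqrt{2L}$. Take $d=a+b\sqrt a$. Then $d\sim a$, $t\sim b^2\to\infty$ and $c\sim\sqrt{a/(2L)}$. By Stirling's formula, $\log K=L-\phi(b)+o(1)=o(1)$.

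(ii) For large $n$ we have $a>1$ and $\eta_n\ge\eta$ for some constant $\eta>0$. On $[1,\infty)$ the left side of \eqref{eq:zeta} increases strictly from $1$ to $\infty$ and is at most $z$. So the root $z$ is unique and $z\ge1+\eta$. Take $d=\zeta_n=az$. Then $c=(1-1/z)^{-1}$ lies in $[1,1+1/\eta]$, and $t=d/c^2\to\infty$. By Stirling's formula,
\[
\log\big(nf_n(d)\big)=a\big[1+\eta_n-z+(1-1/a)\log z\big]+o(1)=o(1).
\]
Hence $\log K=\log c+o(1)$, which is bounded, and \eqref{eq:gumbel} is the claim.

In (iii)--(v), let $d$ be the stated centering. It suffices to check that
\begin{equation}\label{eq:check}
d\to\infty,\qquad a=o(d),\qquad nf_n(d)\to1,
\end{equation}
for then $c\to1$, $t\sim d\to\infty$ and $K\to1$. For $d,r>0$, the definition of $f_n$ shows that
\begin{equation}\label{eq:subst}
d=L-\log\Gamma(a)+(a-1)\log r\quad\text{implies}\quad nf_n(d)=(d/r)^{a-1}.
\end{equation}

(iii) For large $n$ we have $1<a<L$, so $L\eps_n=a-\frac12\log a+(a-1)\log(L/a)>0$. The left side of the equation in \eqref{eq:xi} minus its right side is negative at $z=0$, and has derivative at least $1-a/L>0$ for $z\ge0$. So there is a unique positive root. Put $r=L+L\eps_n+\xi_n\ge L$. The equation reads $\xi_n=(a-1)\log(r/L)$, so \eqref{eq:subst} applies. By Stirling's formula $d=r+O(1)$. Hence $(d/r)^{a-1}=e^{O(a/L)}\to1$, and \eqref{eq:check} holds.

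(iv) Here $\log\Gamma(a)=\log\Gamma(1+a)-\log a=o(L)$, so $d\sim L$. Apply \eqref{eq:subst} with $r=L$.

(v) Put $r=\log(na)$. Then $d\sim r\to\infty$ and $nf_n(d)=(d/r)^{a-1}/\Gamma(1+a)\to1$.
\end{proof}

We turn to the cases where $n\alpha_n$ has a finite limit. These are Theorems 2.6 and 2.7 of \citet{BDM}.

\begin{theorem}\label{thm:finite}
If $n\alpha_n\to\alpha\in(0,\infty)$, then $M_n\convd F_\alpha$, where $F_\alpha$ is the distribution on $(0,\infty)$ given by
\[
F_\alpha(x)=\exp\Big(-\alpha\int_x^\infty\frac{e^{-u}}u\,du\Big),\qquad x>0.
\]
\end{theorem}

\begin{proof}
For $x>0$, dominated convergence gives
\[
nP[Y_{1n}>x]=\frac{na}{\Gamma(1+a)}\int_x^\infty u^{a-1}e^{-u}\,du\to\alpha\int_x^\infty\frac{e^{-u}}u\,du.
\]
Now use \eqref{eq:basic}. The integral diverges as $x\downarrow0$, so $F_\alpha$ has no atom at $0$.
\end{proof}

\begin{theorem}\label{thm:zero}
If $n\alpha_n\to0$, then $M_n^{n\alpha_n}\convd U$, where $U$ is uniform on $(0,1)$. No linear normalisation of $M_n$ has a nondegenerate limit.
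\end{theorem}

\begin{proof}
Inserting $1-u\le e^{-u}\le1$ in the density gives, for $0<y<1$,
\[
\frac{(1-a)\,y^a}{\Gamma(1+a)}\le P[Y_{1n}\le y]\le\frac{y^a}{\Gamma(1+a)}.
\]
Take $y=x^{1/(na)}$ with $0<x<1$, and raise to the power $n$. Both $(1-a)^n$ and $\Gamma(1+a)^n$ are $e^{O(na)}\to1$, so $P[M_n^{na}\le x]\to x$.

It follows that the quantiles $q_n(p)$ of $M_n$ satisfy $q_n(p)^{na}\to p$. Hence, for $0<p_1<p_2<p_3<1$,
\[
\frac{q_n(p_2)-q_n(p_1)}{q_n(p_3)-q_n(p_1)}\to0.
\]
Linear normalisation does not change this ratio. If there were a nondegenerate limit $F$, we could choose the $p_i$ to be continuity points of $F^{-1}$ with $F^{-1}(p_1)<F^{-1}(p_2)$, and the ratio would have a positive limit.
\end{proof}

\section{The largest coordinate of an exchangeable Dirichlet vector}\label{sec:dir}

Let $Z_n$ be a Gamma$(\beta_n,1)$ variable independent of the $Y_{in}$, and put
\[
\theta_n=n\alpha_n,\qquad N_n=\theta_n+\beta_n,\qquad S_n=Y_{1n}+\dots+Y_{nn}+Z_n.
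\]
We use the standard gamma representation: $S_n$ is Gamma$(N_n,1)$, and the vector $(Y_{in}/S_n)_{i\le n}$ is Dirichlet$(\alpha_n,\dots,\alpha_n;\beta_n)$ and independent of $S_n$. We may therefore take $\widetilde M_n=M_n/S_n$. By independence, for $p>0$,
\begin{equation}\label{eq:mom}
E[\widetilde M_n^{\,p}]=\frac{E[M_n^p]}{E[S_n^p]},\qquad E[S_n^p]=\frac{\Gamma(N_n+p)}{\Gamma(N_n)}.
\end{equation}
If $N_n\to\infty$, Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
N_n/S_n=1+O_P(N_n^{-1/2}).
\end{equation}

\begin{theorem}\label{thm:dirG}
Assume that $n\alpha_n\to\infty$, and let $\beta_n>0$ be arbitrary. Then all the limits in Theorems~\ref{thm:main} and~\ref{thm:explicit} remain valid, under their respective hypotheses, with $(n\alpha_n+\beta_n)\widetilde M_n$ in place of $M_n$.
\end{theorem}

\begin{proof}
Each of these limits was obtained from Lemma~\ref{lem:key}, with a scale asymptotic to $c$. So it suffices to show that $(N\widetilde M_n-M_n)/c\convp0$ under the hypotheses of that lemma. By \eqref{eq:tail} with $x_n=0$, the quantity $nP[Y_{1n}>a+s]$ is bounded away from $0$ for large $n$. By Markov's inequality,
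\[
s^4P[Y_{1n}>a+s]\le E[(Y_{1n}-a)^4]=3a^2+6a.
\]
Hence $s^4/\theta^2=O(1/n+1/\theta)\to0$. Also $M_n/c=s+O_P(1)$, by \eqref{eq:gumbel} and $d/c=s$. Since $N\ge\theta\to\infty$, \eqref{eq:cheb} gives
\[
\frac{N\widetilde M_n-M_n}c=\frac{M_n}c\Big(\frac N{S_n}-1\Big)=O_P\Big(\frac{s+1}{\sqrt\theta}\Big)\convp0.\qedhere
\]
\end{proof}

This theorem and part (i) of the next one give Corollary 3.1 of \citet{BDM}. In the arXiv version of that corollary the first two centerings are misprinted. In agreement with their Theorems 2.1 and 2.2, they should be $\alpha_n+b_n\sqrt{\alpha_n}$ and $\zeta_n-(1-\alpha_n/\zeta_n)^{-1}\log(1-\alpha_n/\zeta_n)$. Part (ii) below is their Theorem 3.1.

\begin{theorem}\label{thm:dirfinite}
Assume that $n\alpha_n\to\alpha\in(0,\infty)$.
\begin{enumerate}
\item[(i)] If $\beta_n\to\infty$, then $\beta_n\widetilde M_n\convd F_\alpha$.
\item[(ii)] If $\beta_n\to\beta\in[0,\infty)$, then $\widetilde M_n\convd H$, where $H$ is the distribution on $(0,1]$ with $k$-th moment $\mu_k/\gamma_k$. Here
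\[
\mu_k=\alpha\int_0^\infty x^{k-1}e^{-x}F_\alpha(x)\,dx,\qquad
\gamma_k=\frac{\Gamma(\alpha+\beta+k)}{\Gamma(\alpha+\beta)}
\]
are the $k$-th moments of $F_\alpha$ and of Gamma$(\alpha+\beta,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:cheb}, $\beta_n/S_n\convp1$. Apply Theorem~\ref{thm:finite}.

(ii) For every $k$, $E[S_n^k]\to\gamma_k$. Since $M_n\le S_n$, each power of $M_n$ is uniformly integrable, and Theorem~\ref{thm:finite} gives $E[M_n^k]\to\mu_k$. By \eqref{eq:mom}, $E[\widetilde M_n^{\,k}]\to\mu_k/\gamma_k$. As $0\le\widetilde M_n\le1$, it converges in distribution to a variable $V$ with these moments. Letting $n\to\infty$ in $M_n=\widetilde M_nS_n$ shows that $VW$ has law $F_\alpha$, where $W$ is an independent Gamma$(\alpha+\beta,1)$ variable. Hence $P[V=0]=0$.
\end{proof}

It remains to consider $n\alpha_n\to0$. For $\lambda\in[0,\infty]$ put $\rho=\lambda/(1+\lambda)$, with $\rho=1$ if $\lambda=\infty$. Let $U_\lambda$ be the mixture of a point mass at $1$, with weight $\rho$, and the uniform law on $(0,1)$, with weight $1-\rho$.

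\begin{theorem}\label{thm:dirzero}
Assume that $n\alpha_n\to0$ and $n\alpha_n/\beta_n\to\lambda\in[0,\infty]$. Then
\[
\big((1+\beta_n)\widetilde M_n\big)^{n\alpha_n}\convd U_\lambda.
\]
The factor $1+\beta_n$ may be replaced by $\beta_n$ if $\beta_n\to\infty$, and by $1$ if $\beta_n$ is bounded.
\end{theorem}

\begin{proof}
Fix a positive integer $k$. By \eqref{eq:mom},
\[
E[S_n^{k\theta}]=\frac N{N+k\theta}\cdot\frac{\Gamma(1+N+k\theta)}{\Gamma(1+N)}.
\]
The first factor tends to $1/(1+k\rho)$, because $\theta/N\to\rho$. The function $\Gamma'(y)/\Gamma(y)-\log y$ is bounded on $[1,\infty)$. So, by the mean value theorem, the logarithm of the second factor is $k\theta\log(1+\beta_n)+O(\theta)$. Therefore
\[
(1+\beta_n)^{-k\theta}E[S_n^{k\theta}]\to\frac1{1+k\rho}.
\]
The same computation without $Z_n$ shows that $E[(\sum_iY_{in})^{k\theta}]$ is bounded for each $k$. Since $M_n\le\sum_iY_{in}$, uniform integrability and Theorem~\ref{thm:zero} give $E[M_n^{k\theta}]\to1/(1+k)$. Now \eqref{eq:mom} yields
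\[
E\Big[\big((1+\beta_n)\widetilde M_n\big)^{k\theta}\Big]\to\frac{1+k\rho}{1+k}=\rho+\frac{1-\rho}{1+k}.
\]
These are the moments of $U_\lambda$, which has compact support and is thus determined by them. The last assertion holds because $(1+1/\beta_n)^\theta\to1$ if $\beta_n\to\infty$, and $(1+\beta_n)^\theta\to1$ if $\beta_n$ is bounded.
\end{proof}

Theorem 3.2 of \citet{BDM} prescribes the factor $1$ whenever $\beta_n$ does not tend to $\infty$. This needs a further hypothesis, such as the boundedness of $\beta_n$ assumed above. For example, let $\beta_n=1$ for odd $n$ and $\beta_n=e^{1/\theta_n}$ for even $n$. Then $\lambda=0$, and by Theorem~\ref{thm:dirzero} the variable $\widetilde M_n^{\,\theta_n}$ converges in distribution to $U$ along odd $n$ and to $U/e$ along even $n$. The factor $1+\beta_n$ works in every case.

\begin{thebibliography}{99}

\bibitem[Anderson et~al.(1997)]{ACH}
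C.~W. Anderson, S.~G. Coles and J.~H\"usler.
Maxima of Poisson-like variables and related triangular arrays.
\emph{Ann. Appl. Probab.}, 7:953--971, 1997.

\bibitem[Bose et~al.(2008)]{BDM}
A.~Bose, A.~Dasgupta and K.~Maulik.
Maxima of Dirichlet and triangular arrays of gamma variables.
\emph{Statist. Probab. Lett.}, 78:2811--2820, 2008. Statement numbers refer to arXiv:0803.3518.

\bibitem[Fisher and Tippett(1928)]{FT}
R.~A. Fisher and L.~H.~C. Tippett.
Limiting forms of the frequency distribution of the largest or smallest member of a sample.
\emph{Proc. Camb. Philos. Soc.}, 24:180--190, 1928.

\bibitem[Gasull et~al.(2013)]{GLU}
A.~Gasull, J.~A. L\'opez-Salcedo and F.~Utzet.
Maxima of Weibull-like distributions and the Lambert W function.
arXiv:1308.5534, 2013.

\bibitem[Gnedenko(1943)]{Gn}
B.~Gnedenko.
Sur la distribution limite du terme maximum d'une s\'erie al\'eatoire.
\emph{Ann. of Math. (2)}, 44:423--453, 1943.

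\bibitem[Long(2026)]{Lo}
C.~D. Long.
Terminal defects, growing multiplicity, and variance extremality in the double Dixie cup problem.
arXiv:2604.25108, 2026.

\bibitem[Pakzad(2019)]{Pa}
C.~Pakzad.
Extremes of Chi triangular array from the Gaussian $\beta$-ensemble at high temperature.
arXiv:1903.02103, 2019.

\bibitem[Resnick(1987)]{Re}
S.~I. Resnick.
\emph{Extreme Values, Regular Variation, and Point Processes}.
Springer-Verlag, New York, 1987.

\bibitem[Schlemm(2014)]{Sch}
E.~Schlemm.
Limiting distribution of the maximal distance between random points on a circle: a moments approach.
arXiv:1405.6114, 2014.

\bibitem[Temme(1979)]{Te}
N.~M. Temme.
The asymptotic expansion of the incomplete gamma functions.
\emph{SIAM J. Math. Anal.}, 10:757--766, 1979.

\bibitem[Tricomi(1950)]{Tr}
F.~G. Tricomi.
Asymptotische Eigenschaften der unvollst\"andigen Gammafunktion.
\emph{Math. Z.}, 53:136--148, 1950.

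\bibitem[von Mises(1936)]{vM}
R.~von Mises.
La distribution de la plus grande de $n$ valeurs.
\emph{Rev. Math. Union Interbalcanique}, 1:141--160, 1936.

\end{thebibliography}
\end{document}
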